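# Sharp normal approximation of accumulated regional density dissimilarity for concept drift detection

Claude

*Autonomous unpublished manuscript*

## Abstract

The drift detector NN-DVI compares two time windows through a distance $d^{nnps}$ built on the $k$-nearest neighbor graph of their $n$ instances. Its threshold rests on a theorem of Liu, Lu, Liu and Zhang, which asserts that this distance is asymptotically normal when there is no drift. That theorem has no error bound, and its argument treats overlapping neighborhoods as independent. This paper determines the worst-case error of the normal approximation for equal windows, under both shuffled and independent labels. The Kolmogorov error is $O(\sqrt{k/n})$ in fixed dimension and $O(\sqrt{k^2/n})$ in any space without hubs. With arbitrary hubs it is $O(\sqrt{k^5/n})$, assuming only the no-dominance condition of the original theorem. All three rates are attained, so $n$, $n^{1/2}$ and $n^{1/5}$ are the exact growth thresholds for $k$. For fixed $k$, the error is $O(n^{-1/2})$ for unequal windows as well. The main tool is a second-order Poincaré inequality for shuffled labels which loses nothing at the kink of the absolute value.

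**Keywords:** concept drift, nearest neighbors, permutation test, Berry–Esseen bound, hubness

## 1. Introduction

A model that learns from a data stream has to be revised when the distribution of the stream changes. Distribution-based drift detectors look for such changes by computing a distance between two windows. They need the null distribution of this distance in order to control false alarms.

NN-DVI [1] is designed for changes confined to small regions. It measures the imbalance between the windows in each neighborhood of the pooled sample and averages the absolute imbalances. It then fits a normal law to shuffled copies of this average, $d^{nnps}$. Theorem 4 of [1] supports this step by stating that $d^{nnps}$ is asymptotically normal if no instance dominates a neighborhood. Two problems remain.

1) The argument in [1] takes the regional imbalances to be independent normal variables. However, neighborhoods overlap, shuffling couples all labels, and the imbalance in a neighborhood of bounded size is not normal.

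2) Nothing is said about accuracy, or about the roles of $k$ and the dimension. These matter because $k$ is selected from the data, and because high-dimensional data contain hubs, that is, instances with very many neighbors.

We solve both problems. Let $\delta$ be the Kolmogorov distance between the standardized $d^{nnps}$ and $N(0,1)$, given the pooled data. For equal windows we prove the following.

- Under the no-dominance condition alone, $\delta\le C\sqrt{k^5/n}$ for every data set and every distance function.
- If all neighborhoods have size $O(k)$, then $\delta\le C\sqrt{k^2/n}$.
- In a normed space of fixed dimension, $\delta\le C\sqrt{k/n}$. For $k$ up to a constant fraction of $n$, normality holds if and only if $k/n\to0$.
- None of these rates can be improved. In particular, Theorem 4 of [1] is false if $k$ may grow without restriction.

Section 2 reviews earlier work and Section 3 fixes the notation. Section 4 proves the upper bounds, which are collected in Theorem 2. Section 5 proves the matching lower bounds, and Section 6 concludes.

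## 2. Literature Review

### 2.1. Null Distributions of Graph-based and $L^1$ Statistics

The best understood graph-based two-sample statistics are edge counts [2]. Zhu and Chen [3] proved permutation limit theorems for them on sparse and dense graphs. Athreya et al. [4] characterized their normality under independent labels, and obtained the range $k=o(n)$ for balanced nearest neighbor tests in fixed dimension. Edge counts are quadratic polynomials in the labels. The degree of $d^{nnps}$ grows with the neighborhoods, so these results do not apply to it.

Central limit theorems for $L^1$ distances are known for histograms [5] and kernel estimators [6], where the regions are not defined by the data. We know of no earlier error bound, or complete proof of normality, for $d^{nnps}$.

### 2.2. Normal Approximation via Stein's Method

With independent labels, one may use a dependency graph [7, 8]. Without hubs its degree is $\Delta=O(k^2)$. Even with the variance estimates proved below, a bound of the usual form $\Delta^2\sum_i E|X_i|^3/\sigma^3$ gives only $\sqrt{k^5/n}$ in fixed dimension and $\sqrt{k^8/n}$ in general. A single hub can make the dependency graph complete, and so does shuffling.

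Our argument belongs to the family of second-order Poincaré inequalities [9, 10]. It uses a covariance identity of Malliavin–Stein type [11] and the monotonicity device of Shao and Zhang [12]. The obstacle is that second differences of $|\cdot|$ are rare but large. For Gaussian sequences, Nourdin, Peccati and Yang [13] overcame this with Gebelein's inequality. We instead measure second differences in a Kato norm, an idea taken from the theory of Schrödinger operators [14]. In fixed dimension we also use Stone's cone argument [15].

## 3. Preliminary

The pooled instances are fixed and indexed by $1,\dots,n$. Put $K=k+1$. We write $\|\cdot\|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\|\cdot\|_r$ for the $L^r$ norm of a random variable.

**Definition 1.** [1] (*Neighborhood*) Let $O_i$ consist of $i$ and its $k$ nearest neighbors, with ties broken without using the labels. Put
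$$\mathcal K_i=O_i\cup\{j:i\in O_j\},\qquad I_i=\mathcal K_i\setminus O_i,\qquad n_i=|\mathcal K_i|.$$

Thus $j\in\mathcal K_i$ if and only if $i\in\mathcal K_j$. Also $n_i\ge K$ and $\sum_i n_i\le2Kn$, and each $j$ lies in at most $k$ of the sets $I_i$.

**Definition 2.** [1] (*NNPS distance*) Let $x_j=\pm1$ indicate the window of instance $j$, and put
$$t_i=\Big(\sum_{j\in\mathcal K_i}\frac1{n_j}\Big)^{-1},\qquad a_{ij}=\frac{t_i}{n_j}\mathbf 1\{j\in\mathcal K_i\},\qquad f_i(x)=|\langle a_i,x\rangle|,\qquad F=\sum_i f_i .$$
Then $d^{nnps}=F/n$.

This is Definition 13 of [1] after the common multiple is cancelled. Each row $a_i$ sums to one.

**Definition 3.** (*Null models*) In the *shuffle model*, $x$ is uniform among sign vectors with $pn$ plus signs. In the *independent model*, the signs are independent with $P(x_j=1)=p$. In either model put
$$\sigma^2=\operatorname{Var}F,\qquad \delta=\sup_z|P(F-EF\le\sigma z)-\Phi(z)|,$$
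with $\delta=1$ if $\sigma=0$.

The first model is used by Algorithm 2 of [1], and the second by its Lemma 1. The next definition quantifies Condition 2 of Theorem 4 in [1].

**Definition 4.** (*No dominance*) Condition $\mathrm{ND}(\kappa)$ holds if the largest entry of each row $a_i$ is at most $\kappa$ times its second largest entry.

To treat both models together, we append zero columns to $(a_{ij})$ until it has $N\ge n$ columns. We then take $x$ uniform on the set $\Omega$ of vectors in $\{\pm1\}^N$ with $m$ plus signs, where $p_0\le m/N\le1-p_0$. The shuffle model is the case $N=n$, and the independent model is the limit $N\to\infty$. A row is *wide* if it has more than $p_0N/2$ nonzero entries. The number of wide rows is denoted by $w$, so $w\le4K/p_0$. Constants $c,C>0$ depend only on $p_0$ and on the constants in the hypotheses in force.

We use three standard facts.

**(F1)** (Kolmogorov–Rogozin [16].) For independent fair signs $\epsilon_l$, weights $a_l\ge0$ and an interval $I$ of length $8h$,
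$$P\Big(\sum_l a_l\epsilon_l\in I\Big)\le C\Big(\sum_l(1\wedge a_l/h)^2\Big)^{-1/2}.$$

**(F2)** [17] Any $r$ coordinates of a uniform $x\in\Omega$ are within total variation distance $4r/N$ of independent signs with the same mean.

**(F3)** [18, Lemma 2.3] The bounded solution of $f'(y)=yf(y)+\mathbf 1\{y\le z\}-\Phi(z)$ has $|f'|\le1$. Moreover, $yf(y)$ is nondecreasing and $|yf(y)|\le1$.

## 4. Normal Approximation for Nearest Neighbor-based Density Variation

The proof has three components. Sections 4.1 and 4.2 bound $\delta$ for an arbitrary weight matrix. Section 4.3 evaluates this bound on nearest neighbor graphs. Section 4.4 bounds the variance from below. They are combined in Section 4.5.

### 4.1. Modelling the Shuffle as a Random Walk

For a transposition $\tau$ of two coordinates, let $\nabla_\tau f=f\circ\tau-f$. Define
$$L=\frac1N\sum_\tau\nabla_\tau,\qquad \Gamma(f,h)=\frac1{2N}\sum_\tau\nabla_\tau f\,\nabla_\tau h,\qquad P_t=e^{tL},\qquad R=(1-L)^{-1}=\int_0^\infty e^{-t}P_t\,dt,$$
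and write $\Gamma(f)=\Gamma(f,f)$. Then $E\Gamma(f,h)=-E[fLh]$, and $L$ commutes with all permutations of the coordinates. The eigenvalues of $-L$ are $r(N-r+1)/N$ for $0\le r\le m\wedge(N-m)$ [19], so $-L\ge1$ on centered functions.

**Definition 5.** (*Energy norms and Kato norm*)
$$\|f\|_+^2=Ef^2+E\Gamma(f),\qquad \|f\|_-^2=E[fRf],\qquad [V]=\big\|R|V|\big\|_\infty .$$

These norms are invariant under permutations of the coordinates. We have $|E[fh]|\le\|f\|_-\|h\|_+$, $\||f|\|_+\le\|f\|_+$ and $E|V|\le[V]\le\|V\|_\infty$. For centered $f$, commutation and the spectral gap give
$$\frac1{2N}\sum_\tau\|\nabla_\tau f\|_-^2\le\|f\|_2^2,\qquad \frac1{2N}\sum_\tau\|\nabla_\tau(-L)^{-1}f\|_+^2\le2\|f\|_2^2,\qquad \|(-L)^{-1}f\|_+^2\le2\|f\|_2^2.\tag{1}$$

**Lemma 1.** *For functions on $\Omega$:*

(i) $|E[V\phi\psi]|\le[V]\,\|\phi\|_+\|\psi\|_+$.

(ii) $\|u\phi\|_+^2\le2\big(\|u\|_\infty^2+[\Gamma(u)]\big)\|\phi\|_+^2$.

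(iii) *If $V\circ\rho=-V$ for a transposition $\rho$, and $u=(-L)^{-1}V$, then $\|u\phi\|_+\le4[V]\,\|\phi\|_+$.*

**Proof.** (i) Regard $|V|$ as a multiplication operator. The symmetric operator $R^{1/2}|V|R^{1/2}$ is similar to $R|V|$, whose norm on $L^\infty$ is $[V]$. Hence $E[|V|\phi^2]\le[V]\|\phi\|_+^2$. Now apply Cauchy–Schwarz.

(ii) Use $\nabla_\tau(u\phi)=(u\circ\tau)\nabla_\tau\phi+\phi\nabla_\tau u$, and apply (i) to $E[\Gamma(u)\phi^2]$.

(iii) Let $\rho=(jj')$, and let $L'$ be the part of $L$ formed by the transpositions disjoint from $\rho$. We claim that $Lh=L'h-h$ whenever $h\circ\rho=-h$. Both sides vanish where $x_j=x_{j'}$. Elsewhere $\nabla_\rho h=-2h$. For each other $l$, one of $(jl),(j'l)$ fixes $x$, and the other moves $x$ to a zero of $h$. These terms sum to $-Nh$, which proves the claim.

Taking $h=Ru$ gives $(2-L')h=u$, so $\|Ru\|_\infty\le\|u\|_\infty/2$ by the maximum principle. Since $u=Ru+RV$, we obtain $\|u\|_\infty\le2[V]$. Finally, $\Gamma(u)=\frac12Lu^2+uV$, so
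$$R\Gamma(u)=\tfrac12(Ru^2-u^2)+R(uV)\le4[V]^2 .$$
Apply (ii). ∎

**Lemma 2.** *Let $a\ge0$ be a row that is not wide, let $h>0$, and put $\Lambda=\sum_l(1\wedge a_l/h)^2$. For every interval $I$ of length $8h$,*
$$\big[\mathbf 1\{\langle a,x\rangle\in I\}\big]\le C\Lambda^{-1/2}.$$

**Proof.** Start the chain $X_t$ with generator $L$ at any $x\in\Omega$. Give each $l$ in the support of $a$ its own partner $l'$ outside the support, with $x_{l'}=x_l$. This is possible because $a$ is not wide. Put
$$\omega_l=\omega_{l'}=(1\wedge a_l/h)^2,\qquad Z(y)=\sum_{l:\,a_l>0}\omega_l\mathbf 1\{y_l\ne y_{l'}\},$$
and let $\omega_j=0$ for unpaired $j$.

The transpositions $(ll')$ fix $x$, so they preserve the law of $X_t$. Given the orbit of $X_t$ under them, the signs $X_t(l)$ in the unequal pairs are independent and fair. By (F1), the conditional probability that $\langle a,X_t\rangle\in I$ is at most $CZ(X_t)^{-1/2}$.

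Let $t\le1$. An equal pair becomes unequal at rate at least $2p_0$, and an unequal pair becomes equal at rate at most $1$. Therefore
$$EZ(X_t)\ge p_0(1-e^{-2t})\Lambda\ge p_0t\Lambda/2 .$$
For $\tau=(jj')$ we have $|\nabla_\tau P_sZ|=|P_s\nabla_\tau Z|\le\omega_j+\omega_{j'}$. Hence $\Gamma(P_sZ)\le\sum_j\omega_j^2\le2\Lambda$, and
$$\operatorname{Var}Z(X_t)=2\int_0^tP_s\Gamma(P_{t-s}Z)(x)\,ds\le4t\Lambda .$$
Chebyshev's inequality gives $P(Z(X_t)<p_0t\Lambda/4)\le C/(t\Lambda)$. Thus $P(\langle a,X_t\rangle\in I)\le C(t\Lambda)^{-1/2}$, uniformly in $x$. By the Markov property, the bound for $t=1$ also holds for $t>1$. Integrate against $e^{-t}dt$. ∎

### 4.2. An Error Bound for Accumulated Absolute Discrepancies

In this subsection $(a_{ij})$ is any nonnegative matrix with $N$ columns and unit row sums.

**Definition 6.** (*Curvature and overlap*) For a nonnegative vector $a$, let
$$\nu_j=\Big(\sum_r(a_r\wedge a_j)^2\Big)^{1/2},\qquad M(a)_{jl}=\frac{a_ja_l}{\nu_j\vee\nu_l},$$
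with $0/0=0$. Put $M=\sum_iM(a_i)$, and
$$J_{jl}=\sum_ia_{ij}\wedge a_{il},\qquad \eta_j^2=\sum_lJ_{jl}^2,\qquad s_j=J_{jj}=\sum_ia_{ij},\qquad \bar s^2=\frac1N\sum_js_j^2 .$$

Note that $s_j\le\eta_j$. For $\tau=(jj')$ and any transposition $\rho$,
$$|\nabla_\tau F|\le2(s_j+s_{j'}),\qquad|\nabla_\rho\nabla_\tau F|\le4(s_j+s_{j'}).\tag{2}$$

**Lemma 3.** *For disjoint transpositions $\tau$ and $\rho$,*
$$|\nabla_\rho\nabla_\tau f_i|\le4\sum_{j\in\tau,\,l\in\rho}a_{ij}\wedge a_{il}.$$
*If row $i$ is not wide, then also*
$$[\nabla_\rho\nabla_\tau f_i]\le C\sum_{j\in\tau,\,l\in\rho}M(a_i)_{jl}.$$

**Proof.** The difference vanishes unless both transpositions move $x$, in which case each flips two signs. It then telescopes into four mixed second differences, one for each pair of single flips $j\in\tau$, $l\in\rho$. Each is evaluated at a point $y\in\{\pm1\}^N$ that agrees with $x$ outside $\tau\cup\rho$. With $h=a_{ij}\vee a_{il}$, its absolute value is at most
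$$4(a_{ij}\wedge a_{il})\,\mathbf 1\{|\langle a_i,y\rangle|\le4h\}.$$
As $x$ varies, $\langle a_i,y-x\rangle$ takes at most $3^4$ values. So Lemma 2 applies, with $\Lambda^{1/2}=(\nu_j\vee\nu_l)/h$. ∎

**Theorem 1.** *If $\sigma>0$, there is a vector $g$ with $\|g\|\le\sigma$ and $0\le g_j\le s_j+\bar s$ such that*
$$\delta\le\frac C{\sigma^2}\big(\|Mg\|+\|\eta g\|+w\sigma\big),\qquad\text{where }\eta g=(\eta_jg_j)_j .$$

**Proof.** Center $F$, and put $W=F/\sigma$, $G=(-L)^{-1}F$,
$$\gamma_\tau=\|\nabla_\tau G\|_++\|\nabla_\tau F\|_-,\qquad g_j^2=\frac1N\sum_{\tau\ni j}\gamma_\tau^2 .$$
By (1) and (2), $\|g\|\le C\sigma$ and $g_j\le C(s_j+\bar s)$. It suffices to prove the bound for this $g$ and then rescale it.

*Step 1: Stein's equation.* Take $f$ from (F3), and let $\psi(y)=yf(y)+\mathbf 1\{y>z\}$. Then $\psi$ is nondecreasing, $|\psi|\le2$, and $|f'(y)-f'(y')|\le|\psi(y)-\psi(y')|$. Consequently
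$$|\nabla_\tau f(W)-f'(W)\nabla_\tau W|\le\nabla_\tau W\,\nabla_\tau\psi(W).$$
Since $E[Wf(W)]=\sigma^{-1}E\Gamma(G,f(W))$ and $E\Gamma(F,G)=\sigma^2$,
$$\sigma^2|P(W\le z)-\Phi(z)|\le\sqrt{\operatorname{Var}\Gamma(F,G)}+\frac1{2N}\sum_\tau E\big[|\nabla_\tau G|\,\nabla_\tau F\,\nabla_\tau\psi(W)\big].\tag{3}$$

*Step 2: the last term of (3).* Let $\tau=(jj')$. Fewer than $2N$ transpositions meet $\tau$. Using (2) for these and Lemma 3 for the others,
$$\|\nabla_\tau F\|_\infty^2+\|\Gamma(\nabla_\tau F)\|_\infty\le C(\eta_j^2+\eta_{j'}^2).$$
Lemma 1(ii) now gives $\big\||\nabla_\tau G|\nabla_\tau F\big\|_+^2\le C(\eta_j^2+\eta_{j'}^2)\gamma_\tau^2$. Pair this norm with $\|\nabla_\tau\psi(W)\|_-$, and apply Cauchy–Schwarz and (1). The last term of (3) is then at most $C\|\eta g\|$.

*Step 3: the variance term.* Let $h$ be centered with $\|h\|_2=1$. Put $H=(-L)^{-1}h$ and $\chi_\rho=\|\nabla_\rho H\|_+$, so that $\sum_\rho\chi_\rho^2\le4N$ by (1). With $V=\nabla_\rho\nabla_\tau F$,
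$$\nabla_\rho(\nabla_\tau F\,\nabla_\tau G)=V\cdot\big((\nabla_\tau G)\circ\rho\big)+\nabla_\tau F\cdot(-L)^{-1}V .$$
Multiply by $\nabla_\rho H$ and take expectations. By Lemma 1(i), the first term is at most $[V]\|\nabla_\tau G\|_+\chi_\rho$. By Lemma 1(iii), the second is at most $4[V]\|\nabla_\tau F\|_-\chi_\rho$. Hence
$$E[h\,\Gamma(F,G)]=E\Gamma\big(H,\Gamma(F,G)\big)\le\frac1{N^2}\sum_{\rho,\tau}[\nabla_\rho\nabla_\tau F]\,\gamma_\tau\chi_\rho .$$

Each transposition meets fewer than $2N$ transpositions. By (2) and Cauchy–Schwarz, the pairs that meet therefore contribute at most $C\|\eta g\|$.

For the disjoint pairs, put $b_l^2=N^{-1}\sum_{\rho\ni l}\chi_\rho^2$, so that $\|b\|^2\le8$. Note that $N^{-1}\sum_{\tau\ni j}\gamma_\tau\le g_j$ and $N^{-1}\sum_{\rho\ni l}\chi_\rho\le b_l$. By Lemma 3, these pairs contribute at most
$$C\langle Mg,b\rangle+C\sum_{i\text{ wide}}\sum_{j,l}(a_{ij}\wedge a_{il})g_jb_l\le C(\|Mg\|+w\|g\|).$$
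Here we used that each matrix $(a_{ij}\wedge a_{il})_{j,l}$ is positive semidefinite with trace one. Take the supremum over $h$. ∎

### 4.3. The Influence of Hubs

We return to the weights of Definition 2. Hubs can make individual column sums $s_j$ large, but we show that their total effect is limited.

**Lemma 4.** *The matrix $M(a)$ is positive semidefinite, and $v^\top M(a)v\le8\sum_j\nu_jv_j^2$.*

**Proof.** Discard the zero entries of $a$. Then
$$v^\top M(a)v=\int_0^\infty\Big(\sum_{\nu_j\le u}a_jv_j\Big)^2\frac{du}{u^2}\ge0 .$$
Considering the largest $a_j$ with $\nu_j\le u$ shows that $\sum_{\nu_j\le u}a_j^2\le u^2$. Partial summation gives $\sum_{\nu_j\le u}a_j^2\nu_j^{-3/2}\le4\sqrt u$. By Cauchy–Schwarz, the integral is at most
$$4\sum_j\nu_j^{3/2}v_j^2\int_{\nu_j}^\infty u^{-3/2}du=8\sum_j\nu_jv_j^2 .\qquad∎$$

**Lemma 5.** *For every $k$-nearest neighbor graph and every $g$ with $0\le g_j\le s_j+\bar s+1$,*
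$$\|Mg\|^2+\|\eta g\|^2\le CK^3(\|g\|^2+n).$$

**Proof.** *Heavy rows.* Let $\mathcal H=\{i:t_i>2K\}$. Since $t_i\le n_i$, each $i\in\mathcal H$ has $|I_i|=n_i-K\ge t_i/2$. Cauchy–Schwarz gives $\sum_{j\in I_i}n_j\ge|I_i|^2t_i\ge t_i^3/4$.

Put $e_j=\sum_{i\in\mathcal H}a_{ij}$, which is the average of $t_i\mathbf 1\{i\in\mathcal H\}$ over $i\in\mathcal K_j$. By Jensen's inequality, $e_j^4\le\sum_{i\in\mathcal H}a_{ij}t_i^3$. Therefore
$$\sum_je_j^4\le\sum_{i\in\mathcal H}t_i^3\le4k\sum_jn_j\le8K^2n.\tag{4}$$
The rows outside $\mathcal H$ contribute at most $2K$ to $s_j$, so $s_j\le2K+e_j$. With (4), this yields
$$\bar s\le CK,\qquad g_j\le C(K+e_j),\qquad\sum_jg_j^4\le C\sum_j(K^2g_j^2+e_j^4)\le CK^2(\|g\|^2+n).\tag{5}$$

*The term $\eta g$.* Split the sum defining $J_{jl}$ according to whether $l\in O_i$ or $l\in I_i$. As a vector in $l$, the first part has norm at most $\sqrt Ks_j$. The second has at most $k$ terms for each $l$, so its squared norm is at most $k\sum_{i,l}a_{ij}a_{il}=ks_j$. Thus $\eta_j^2\le CK(K^2+e_j^2)$. The required bound follows from $e_j^2g_j^2\le e_j^4+g_j^4$, (4) and (5).

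*The term $Mg$.* For $v\ge0$, let $Q_i(v)=v^\top M(a_i)v$, and split $v$ into its parts on $O_i$ and $I_i$. On $O_i\times O_i$, the entries of $M(a_i)$ are at most those of $M(a_i\mathbf 1_{O_i})$, for which $\nu_j\le\sqrt Ka_{ij}$. For the full row, $\nu_j^2\le a_{ij}$. Lemma 4 therefore gives
$$Q_i(v)\le16\sqrt K\sum_ja_{ij}v_j^2+16\sum_{j\in I_i}\sqrt{a_{ij}}\,v_j^2.\tag{6}$$
Let $\theta_i=\sqrt K(t_i\vee2K)$, and let $b\ge0$ be a unit vector. By positive semidefiniteness,
$$\langle Mg,b\rangle^2\le\Big(\sum_i\frac{Q_i(b)}{\theta_i}\Big)\Big(\sum_i\theta_iQ_i(g)\Big).$$
The first factor is at most $32$, by (6), $\sum_ia_{ij}/t_i\le1$ and $\theta_i\ge K$.

In the second factor, (6) shows that the rows outside $\mathcal H$ contribute at most $CK^3\|g\|^2$. For $i\in\mathcal H$, use
$$Ka_{ij}t_ig_j^2\le CKa_{ij}(t_i^3+e_j^3),\qquad \sqrt K\,t_i\sqrt{a_{ij}}\,g_j^2\le Ka_{ij}t_i^3+g_j^4/t_i .$$
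Sum the first inequality over all $j$ and the second over $j\in I_i$, and then sum over $i\in\mathcal H$. The total is at most
$$CK\sum_{i\in\mathcal H}t_i^3+CK\sum_je_j^4+\sum_jg_j^4 .$$
Now apply (4) and (5). ∎

Theorem 1, Lemma 5 and $w\le CK$ give the following bound, which makes no assumption on the data.

**Corollary 1.** *If $\sigma>0$, then $\delta\le CK^{3/2}\big(\sigma^{-1}+\sqrt n\,\sigma^{-2}\big)$.*

### 4.4. The Variance of $d^{nnps}$

Assume $N\ge8$. For a row $i$ that is not wide, and for $j\ne l$, choose distinct $j',l'\notin\mathcal K_i\cup\{j,l\}$ and put
$$q^{(i)}_{jl}=E\big[f_i(x)(x_j-x_{j'})(x_l-x_{l'})\big],\qquad q^{(i)}_{jj}=0 .$$
By symmetry, the choice of $j',l'$ does not matter.

Given $x_j\ne x_{j'}$, $x_l\ne x_{l'}$ and all other coordinates, the signs $x_j,x_l$ are independent and fair. The conditional expectation then has the form
$$|u+a_{ij}+a_{il}|+|u-a_{ij}-a_{il}|-|u+a_{ij}-a_{il}|-|u-a_{ij}+a_{il}|,\tag{7}$$
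which is nonnegative by convexity. Symmetrizing over $(jj')$ and $(ll')$ also gives $q^{(i)}_{jl}\le E|\nabla_{(ll')}\nabla_{(jj')}f_i|$. By Lemma 3, the sum $q=\sum_iq^{(i)}$ over these rows satisfies
$$0\le q_{jl}\le CM_{jl}.\tag{8}$$

**Lemma 6.** $\;8(\sigma+w)^2\ge\|q\|^2-\dfrac{2}{N-2}\|q\mathbf 1\|^2$.

**Proof.** Let $F_0$ be $F$ without its wide rows. Since $0\le f_i\le1$, its standard deviation is at most $\sigma+w$. The matrix $\Sigma_{jl}=\operatorname{Cov}(F_0,x_jx_l)$ has zero diagonal and zero row sums.

For $Y=x^\top\Sigma x$ we have $\operatorname{Cov}(F_0,Y)=\|\Sigma\|^2$. Expanding the square and using the zero row sums gives
$$EY^2=2\|\Sigma\|^2\big(1-2E[x_1x_2]+E[x_1x_2x_3x_4]\big)\le8\|\Sigma\|^2 .$$
Hence $8\operatorname{Var}F_0\ge\|\Sigma\|^2$.

The covariance of $f_i$ with $x_jx_{l'}$ is the same for all $l'\notin\mathcal K_i\cup\{j\}$. Expanding the definition of $q^{(i)}$ therefore shows that $q_{jl}-\Sigma_{jl}=u_j+u_l$ for some vector $u$ and all $j\ne l$. Thus $q-\Sigma$ is orthogonal to $\Sigma$, and $q\mathbf 1=(N-2)u+\langle u,\mathbf 1\rangle\mathbf 1$. It follows that
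$$\|q\|^2-\|\Sigma\|^2=2\langle u,q\mathbf 1\rangle\le\frac{2\|q\mathbf 1\|^2}{N-2}.\qquad∎$$

**Lemma 7.** *Let $a=a_i$ be a row that is not wide, and let $U\subseteq\mathcal K_i$. For independent fair signs $\epsilon_j$, put $S=\sum_ja_j\epsilon_j$ and $S_U=\sum_{j\in U}a_j\epsilon_j$.*

(i) *If $m=N/2$, then*
$$\sum_{j,l\in U}a_ja_lq^{(i)}_{jl}\ge\operatorname{Cov}(|S|,S_U^2)-C\sqrt{n_i/N}\,\|a\|^3 .$$

(ii) *Under $\mathrm{ND}(\kappa)$, $\operatorname{Cov}(|S|,S^2)\ge c\|a\|^3$.*

(iii) *If $\|a\mathbf 1_U\|\ge\beta\|a\|$ and $\max_ja_j/\|a\|$ is small enough in terms of $\beta>0$, then $\operatorname{Cov}(|S|,S_U^2)\ge\beta^4\|a\|^3/2$.*

**Proof.** (i) Choose distinct partners $j'\notin\mathcal K_i$ for $j\in U$. The left side equals $E\Psi$, where
$$\Psi=|\langle a,x\rangle|\Big\{\Big(\sum_{j\in U}a_j(x_j-x_{j'})\Big)^2-\sum_{j\in U}a_j^2(x_j-x_{j'})^2\Big\}.$$
For independent fair signs, $E\Psi=\operatorname{Cov}(|S|,S_U^2)$.

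A balanced $x$ can be generated by choosing a random perfect matching and independently orienting each pair as $(+,-)$ or $(-,+)$. Khintchine's inequality therefore gives $\|\langle v,x\rangle\|_6\le C\|v\|$ under both laws, and so $\|\Psi\|_2\le C\|a\|^3$ under both. Since $\Psi$ involves at most $2n_i$ coordinates, (F2) and Cauchy–Schwarz prove the claim.

(ii) Let $S'$ be an independent copy of $S$, and put $T=S^2-S'^2$. Then
$$ET^2=4\sum_{j\ne l}a_j^2a_l^2\ge\frac{4\|a\|^4}{1+\kappa^2}.$$
By Cauchy–Schwarz and Khintchine's inequality,
$$2\operatorname{Cov}(|S|,S^2)=E\frac{T^2}{|S|+|S'|}\ge\frac{(ET^2)^2}{E[T^2(|S|+|S'|)]}\ge c\|a\|^3 .$$

(iii) Consider any sequence with $\max_ja_j/\|a\|\to0$ and $\|a\mathbf 1_U\|/\|a\|\to\beta'\ge\beta$. The pair $(S,S_U)/\|a\|$ converges, with all moments, to $(Z,\beta'^2Z+Z')$, where $Z$ is standard normal and $Z'$ is an independent centered normal variable. The normalized covariance tends to $\beta'^4\operatorname{Cov}(|Z|,Z^2)=\beta'^4\sqrt{2/\pi}>\beta^4/2$. ∎

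Suppose that $m=N/2$, that $\mathrm{ND}(\kappa)$ holds, and that $K/n$ is small enough. At least $n/2$ rows have $n_i\le4K$. For these rows, parts (i) and (ii) with $U=\mathcal K_i$ and Cauchy–Schwarz give $\|q^{(i)}\|^2\ge c\|a_i\|^2\ge c/K$. All entries are nonnegative, so
$$\|q\|^2\ge\sum_i\|q^{(i)}\|^2\ge cn/K.\tag{9}$$

### 4.5. The Accuracy of the Significance Test for $d^{nnps}$

**Theorem 2.** *The following statements hold in both null models, for all $1\le k<n$. In (a)–(c), $p=1/2$.*

(a) *For any data and any distance function satisfying $\mathrm{ND}(\kappa)$,*
$$\delta\le C_\kappa\sqrt{k^5/n}.$$

(b) *If $\max_in_i\le\kappa K$, then*
$$\delta\le C_\kappa\sqrt{k^2/n}.$$

(c) *If the instances are distinct points of a $D$-dimensional normed space, then*
$$\delta\le C_D\sqrt{k/n}.$$
*Moreover, there is $c_D>0$ such that $k\le c_Dn$ implies $\sigma^2\asymp_Dn$ and $\delta\ge\Phi(-C_D\sqrt{n/k})$. In this range, along every sequence of data sets, $\delta\to0$ if and only if $k/n\to0$.*

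(d) *For every $p\in[p_0,1-p_0]$, condition $\mathrm{ND}(\kappa)$ implies $\delta\le C_{k,\kappa,p_0}/\sqrt n$.*

**Proof.** We prove the bounds uniformly in $N\ge n$, together with positive lower bounds on $\sigma$. Since $F$ takes finitely many values, letting $N\to\infty$ then covers the independent model. As $\delta\le1$, we may assume in each part that the ratio under the square root is sufficiently small, and in (d) that $n$ is large.

(a) Apply Lemma 5 to the indicator of $\{1,\dots,n\}$. With (8), this gives $\|q\mathbf 1\|^2\le CK^3n$. Lemma 6 and (9) yield
$$8(\sigma+w)^2\ge cn/K-CK^3 .$$
Since $w\le CK$, we get $\sigma^2\ge cn/K$. Corollary 1 gives the result.

(b) Condition $\mathrm{ND}(\kappa)$ holds, no row is wide, and every nonzero weight is of order $1/K$. Hence $M(a_i)_{jl}\le CK^{-3/2}$, and the row sums of $M$ are at most $C\sqrt K$. The entries of $J$ are at most $C$ and its row sums are at most $CK$, so $\eta_j\le C\sqrt K$. Theorem 1, Lemma 6 and (8) give
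$$\delta\le C\sqrt K/\sigma,\qquad8\sigma^2\ge\|q\|^2-CK.\tag{10}$$
So far we have used only that $K/n$ is small. When $K^2/n$ is small, (9) gives $\sigma^2\ge cn/K$, and the result follows.

(c) Let $z_1,\dots,z_n$ be the points. Partition the unit sphere into at most $\gamma=7^D$ sets of diameter less than $1$. For each $i$, classify the indices $j\ne i$ with $i\in O_j$ by the direction of $z_j-z_i$.

Suppose that $j$ and $l$ are in one class and that $z_j$ is no farther from $z_i$ than $z_l$ is. By the triangle inequality, $z_l$ is strictly closer to $z_j$ than to $z_i$, so $j\in O_l$. Each class is therefore a clique of size at most $k$. In particular $n_i\le(\gamma+1)K$, so (9) and (10) apply.

We claim that $\|q\|^2\ge cn$. For bounded $k$ this is (9), so let $k$ be large. Let $U_i$ be the largest class at $i$. Since $\sum_i|U_i|\ge nk/\gamma$, at least $n/(2\gamma)$ rows have $|U_i|\ge k/(2\gamma)$. For these rows, Lemma 7(i) and (iii) give
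$$\sum_{j,l\in U_i}q^{(i)}_{jl}\ge c\sqrt K .$$
Thus $q$ has total mass at least $cn\sqrt K$ on ordered adjacent pairs, of which there are at most $2nK$. Cauchy–Schwarz proves the claim.

Now (10) gives $\sigma^2\ge cn$ and $\delta\le C\sqrt{K/n}$. The spectral gap and (2) give $\sigma^2\le E\Gamma(F)\le Cn$. Finally, $F\ge0$ and $EF\le C\sum_i\|a_i\|\le Cn/\sqrt K$. Hence $(F-EF)/\sigma\ge-C\sqrt{n/K}$ surely, which gives the lower bound on $\delta$.

(d) If $n_i\le4K$ and $N$ is large, every sign pattern on $\mathcal K_i\cup\{j',l'\}$ has probability at least $(p_0/2)^{4K+2}$. Since (7) is nonnegative, $q^{(i)}_{jl}\ge cE[|S|\epsilon_j\epsilon_l]$ for distinct $j,l\in\mathcal K_i$, where $c$ now depends on $k$. Lemma 7(ii) gives $\|q\|^2\ge cn$. The rest is as in (a). ∎

**Corollary 2.** *Suppose that the instances of the two windows are exchangeable. Given the pooled data, the rule that reports a drift when $d^{nnps}>(EF+\sigma\Phi^{-1}(1-\alpha))/n$ has a false alarm probability within $\delta$ of $\alpha$, where $\delta$ obeys Theorem 2.*

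**Proof.** Given the pooled data, the labels follow the shuffle model. ∎

**Remark.** The hypothesis of (a) cannot be dropped. If $k=1$ and the graph is a star, then $F$ is constant under balanced shuffling.

## 5. The Limits on the Neighborhood Size

We now show that the powers of $k$ in Theorem 2 are exact. Each example consists of disjoint copies of one block whose contribution to $F$ is skewed. Throughout this section $p=1/2$.

**Lemma 8.** *Let $Y$ be an even function of $v$ independent fair signs, with $EY=0$, $EY^2=1$, $EY^3\ge c_0>0$ and $EY^4\le C_0$. Let $T$ be the sum of $B$ copies of this function on disjoint blocks, where $B$ is even and $n=Bv$. For $B\ge B_0$, in both null models, $T$ has Kolmogorov distance at least $c/\sqrt B$ from every normal law. The constants $c,B_0$ depend only on $c_0,C_0$.*

**Proof.** Let $U=v^{-1/2}\sum_j\epsilon_j$ and $\varphi(t,s)=Ee^{itY+isU}$. In the shuffle model, Fourier inversion as in [20] gives $Ee^{itT/\sqrt B}=A(t)/A(0)$, where
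$$A(t)=\int_{|s|\le\pi\sqrt{vB}/2}\varphi(t/\sqrt B,s/\sqrt B)^B\,ds .$$
Evenness gives $E[YU]=E[Y^2U]=EU^3=0$. For bounded $t$ and $|s|\le\varepsilon\sqrt B$, with $\varepsilon$ small, Taylor expansion shows that the integrand is
$$e^{-(t^2+s^2)/2}\Big(1-\frac{i\,(t^3EY^3+3ts^2E[YU^2])}{6\sqrt B}\Big)+O\big(B^{-1}(1+s^6)e^{-s^2/4}\big).$$

On the remaining range, $|\varphi|\le e^{-\varepsilon^2/2}+|t|/\sqrt B$. By Parseval's identity, the integral of $|\varphi(t',s')|^2$ over $|s'|\le\pi\sqrt v/2$ is at most its value at $t'=0$, which is at most $\sqrt\pi$. This range therefore contributes $O(e^{-cB})$, uniformly in $v$. Thus
$$Ee^{itT/\sqrt B}=e^{-t^2/2}\Big(1-\frac{i\,(\lambda t+t^3EY^3/6)}{\sqrt B}\Big)+O(1/B),\tag{11}$$
with $\lambda=E[YU^2]/2=O(1)$. In the independent model, (11) holds with $\lambda=0$.

Suppose that, along a sequence with $B\to\infty$, the distance from $T/\sqrt B$ to $N(\mu,1+\zeta)$ is $o(B^{-1/2})$. By (11), $r=|\mu|+|\zeta|\to0$. For bounded $t$, this normal law has characteristic function
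$$e^{-t^2/2}\big(1+i\mu t-\zeta t^2/2+O(r^2)\big).$$
Integrate its difference from (11) against a fixed smooth compactly supported function. The result is $o(B^{-1/2})$, because the Fourier transform of that function has bounded variation. Choose three such functions dual to $te^{-t^2/2}$, $t^2e^{-t^2/2}$ and $t^3e^{-t^2/2}$. The first two give $r=O(B^{-1/2})$. The third then gives $EY^3\to0$, a contradiction. ∎

The blocks are analyzed with independent labels $y_j$, which are either all fair signs or all averages of two fair signs. Let $\Delta_j$ denote the change caused by resampling $y_j$. Burkholder's inequality for the Doob martingale gives, for any set $V$ of coordinates,
$$\big\|F-E[F\mid y_j,\ j\notin V]\big\|_4^2\le C\sum_{j\in V}\|\Delta_jF\|_4^2.\tag{12}$$

**Lemma 9.** *Suppose that $V$ induces an $r$-regular graph of girth at least five. Suppose also that each row $i\in V$ has a common weight $a\asymp1/r$ on $\mathcal K_i\cap V$ and total weight $O(1/r)$ outside $V$. Then, for $j\in V$,*
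$$\Big\|\Delta_j\sum_{i\in V}f_i\Big\|_4=O(r^{-1/2}).$$

**Proof.** Row $j$ contributes $O(1/r)$. For each neighbor $i\in V$ of $j$, let $T_i$ be the sum of the labels on $(\mathcal K_i\cap V)\setminus\{i,j\}$. By the girth condition, these sets are disjoint and contain no neighbor of $j$. Condition on all other labels and on the resampled label.

The $r$ variables $\Delta_jf_i$ are then independent and of size $O(1/r)$. Each is a fixed multiple of $\operatorname{sgn}T_i$ unless $|T_i|\le C$, which has probability $O(r^{-1/2})$. Since $T_i$ is symmetric, each has conditional mean $O(r^{-3/2})$. The sum of the means and the $L^4$ norm of the centered sum are both $O(r^{-1/2})$. ∎

Such $r$-regular graphs exist on $2u$ vertices for every $u\ge16r^2$. Take the bipartite Cayley graph over $\mathbb Z_u$ of an $r$-element Sidon set in $[0,8r^2)$ [21].

**Theorem 3.** *There are absolute constants $c,k_0,B_0>0$ with the following property. Let $\theta\in\{5,2,1\}$, and let $k\ge k_0$ with $k\equiv1\pmod4$. There is an integer $v\asymp k^\theta$ such that, for every even $B\ge B_0$, some Euclidean data set of size $n=Bv$ satisfies*
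$$\delta\ge c\sqrt{k^\theta/n}$$
*in both null models. For $\theta=5,2,1$, the data satisfy the hypothesis of Theorem 2(a), (b), (c) respectively, with $\kappa=1$ or $D=1$.*

**Proof.** By Lemma 8, it suffices to construct a block of size $v\asymp k^\theta$ whose standardized contribution has bounded fourth moment and third moment bounded below. We use the fact that $|Z|$ has positive skewness for a standard normal $Z$.

*The case $\theta=1$.* Use tight, well separated clusters of $K$ points on a line. Each is a clique and contributes $|\sum_{j\le K}\epsilon_j|$. After division by $\sqrt K$, this converges to $|Z|$ with all moments.

*The case $\theta=2$.* Let the block consist of $\ell$ cliques of size $K$ and a $k$-regular graph of girth at least five on $32k^2$ vertices. By (12) and Lemma 9, the last component has centered $L^4$ norm $O(\sqrt k)$. The third central moment of the block is thus at least $(c\ell-C)k^{3/2}$, and its centered $L^4$ norm is $O_\ell(\sqrt k)$. Fix a large $\ell$.

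To realize the graph, make edges slightly shorter than non-edges. Any distances sufficiently close to those of a regular simplex are Euclidean, because the Gram matrix remains positive definite.

*The case $\theta=5$.* Write $k=2r+1$ with $r$ even. Let $b$ be a multiple of $r$ with $b\sim\varepsilon r^{3/2}$, where $\varepsilon>0$ is fixed below. We first build an $r$-nearest neighbor graph with four layers.

1. $V_1$ is a clique of size $r+1$. Fix $V_1'\subset V_1$ of size $r$.
2. $V_2$ has $rb$ vertices, each choosing $V_1'$ as its nearest neighbors.
3. Split $V_2$ into groups of size $r$. Each group is chosen by its own $b$ new vertices. These form $V_3$, of size $b^2$.
4. Split $V_3$ into groups of size $r/2$. Each group is chosen by its own $b^2$ new vertices. These form $V_4$, of size $2b^4/r$. Each of them also chooses its neighbors in an $(r/2)$-regular graph of girth at least five on $V_4$.

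Let $a_{ij}$ be the weights of this graph. Now replace every vertex by two twins. Each chooses the other, together with both copies of its earlier choices. The result is a $k$-nearest neighbor graph on $v\asymp\varepsilon^4k^5$ vertices. Every weight occurs twice in its row, so $\mathrm{ND}(1)$ holds. The block contributes
$$F=2\sum_i\Big|\sum_ja_{ij}y_j\Big|,$$
where $y_j$ is the average of the labels of the two twins at $j$.

To realize the graph, assign distances close to $1$ that increase in the following order: twins, edges within $V_1$, edges between $V_1$ and $V_2$, edges between $V_2$ and $V_3$, the remaining edges, and all non-edges.

Before doubling, the neighborhood sizes in $V_1',V_2,V_3,V_4$ are asymptotic to $rb,\ b,\ b^2,\ r$. The corresponding values of $t_i$ are asymptotic to $1/r,\ b/3,\ r/b^2,\ 2$. Hence the column sums on $V_2\cup V_3$ are $O(1)$. A vertex of $V_4$ has total weight $O(1/r)$ in the rows of $V_3$, and Lemma 9 applies to $V_4$. By (12),
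$$\big\|F-E[F\mid y_{V_1}]\big\|_4^2\le C(rb+b^2+b^4/r^2)=(C\varepsilon^2+o(1))\,b^2r,\tag{13}$$
where $C$ does not depend on $\varepsilon$.

Only the rows of $V_1\cup V_2$ involve $y_{V_1}$, and those of $V_1$ contribute $O(r)$. A row $i\in V_2$ has the form $|u+\beta y_i+\xi_i|$, where
$$u=\alpha\sum_{j\in V_1'}y_j,\qquad\alpha\sim\frac1{3r},\qquad\beta\sim\frac13 .$$
Here $\xi_i$ involves only labels from $V_3$, and $E|\xi_i|=O(b^{-1/2})$. Since $y_i=0$ with probability $1/2$, the conditional mean of this row is
$$\tfrac12|u|+\tfrac12(|u|\vee\beta)+O(b^{-1/2}).$$
Also $0\le(|u|\vee\beta)-\beta\le u^2/\beta$, which has $L^4$ norm $O(1/r)$. It follows that $E[F\mid y_{V_1}]$ equals a constant plus $rb|u|$, up to an $L^4$ error $O(r+b+r\sqrt b)=o(b\sqrt r)$.

Together with (13), this shows that $F/(b\sqrt r)$ is within $C\varepsilon+o(1)$, in $L^4$, of a constant plus $\sqrt r|u|$. The last variable converges with all moments to $|Z|/(3\sqrt2)$. A sufficiently small fixed $\varepsilon$ gives the required moment bounds. ∎

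Fixing $B$ and letting $k\to\infty$ produces data sets with $k\asymp n^{1/5}$, $n^{1/2}$ or $n$ that satisfy both conditions of Theorem 4 in [1]. By Lemma 8, no centering and scaling makes $d^{nnps}$ asymptotically normal on them.

## 6. Conclusions and Further Work

For equal windows, the worst-case error of the normal approximation used by NN-DVI has order $\sqrt{k/n}$ in fixed dimension, $\sqrt{k^2/n}$ without hubs, and $\sqrt{k^5/n}$ under the no-dominance condition alone. The bounds are conditional on the pooled data. They therefore also hold when $k$ is selected from those data without using the labels, as proposed in [1]. Theorem 1 applies to any nonnegative weights with unit row sums, so it covers other ways of forming regions as well.

Several questions are not settled here. For unequal windows with growing $k$, Corollary 1 applies, but we have not determined the order of the variance. Corollary 2 concerns a single comparison with the exact shuffle mean and variance. It does not include the error of estimating them by simulation, or the effect of repeated tests on sliding windows.
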